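# Estimating the Number of Dynamic Factors at the Minimal Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the phase transition for estimating the number of factors in a high dimensional dynamic factor model. The dimension $p$ and the sample size $n$ satisfy $p/n\to\rho$. There are boundedly many factors and lags, and the factors are stationary with an unknown continuous, nonsingular spectral density. The errors are Gaussian and independent over series and time, with unknown variances. Every series has a nonvanishing error share and vanishing leverage.

For weak factors, split the common component into orthogonal groups that are uncorrelated at all lags. Let $\Gamma_h$ be the autocovariances of a group, in units of the noise. If $\|\sum_h\Gamma_h\otimes\Gamma_h\|>\rho$ for every group, a scale invariant, polynomial time estimator finds the number of dynamic factors without knowing the dynamics. If the reverse strict inequality holds for one group and the factors are Gaussian, no estimator is consistent.

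We also allow arbitrarily strong factors. With $s$ lags, the minimal signal strength for the spectral density of the standardized series is exactly $1+\sqrt{(s+1)\rho}$. For this model, these results answer the question on dynamic factors posed by Fan, Guo and Zheng, whose static bound is $1+\sqrt\rho$.

## 1 Introduction

In macroeconomic and financial panels, common shocks persist and reach different series with different delays. The dynamic factor model

$$y_t=B_0f_t+B_1f_{t-1}+\cdots+B_sf_{t-s}+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$

describes this, with $y_t\in\mathbb R^p$ and $f_t\in\mathbb R^K$. The quantity of interest is the number $K$ of dynamic factors. Earlier work on it falls into three lines.

The first line assumes that the $K$ leading eigenvalues of the spectral density diverge, as in Forni et al. (2000). Hallin and Liška (2007), Bai and Ng (2007) and Amengual and Watson (2007) gave consistent estimators, and Onatski (2009) gave a test. These results do not locate the weakest signal that can be counted.

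The second line treats weak factors in the static model, where $s=0$ and $p/n\to\rho$. A population eigenvalue produces a sample outlier when it exceeds $1+\sqrt\rho$ (Baik, Ben Arous and Péché, 2005). Below this value, consistent detection is impossible for Gaussian data with unstructured loadings (Onatski, Moreira and Hallin, 2013; Perry et al., 2018). Fan, Guo and Zheng (2022) brought this boundary to the correlation matrix and proposed adjusted correlation thresholding. They left the dynamic model as an open problem. Recent work on weak factors, such as Zeng, Zeng and Zhu (2026), also uses the static boundary.

The third line finds the transitions of particular time series statistics. Examples are the lag-one autocovariance matrix (Li, Wang and Yao, 2017) and the smoothed coherence matrix (Rosuel et al., 2021). Closest to our work are the spectral methods for a spike with known structure of Aubin et al. (2019) and Hong et al. (2023). After a Fourier transform, their thresholds have the same form as ours for one factor without lagged loadings.

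The static boundary does not describe model (1). One factor can be spread over $s+1$ directions, each too weak for a static method. Persistence and cross-correlation also carry information that the correlation matrix discards. Our contributions, under Conditions C1–C5 of Section 2, are as follows.

- **The transition.** For weak factors we define a number $\kappa_*(S)$ from the spectral density $S$ of the common component. The number of factors can be estimated consistently if $\kappa_*(S)>\rho$. For Gaussian factors it cannot if $\kappa_*(S)<\rho$. In that case we also determine how many factors can be detected, except at finitely many $\rho$ (Theorems 1 and 2).

- **An adaptive estimator.** The estimator needs an upper bound on $K(s+1)$ and an arbitrarily small hold-out fraction. It does not use the lag order, the factor dynamics or the error variances.

- **The minimal signal strength.** Let $R(\theta)$ be the spectral density of the standardized series. Consider models with $s$ lags and $\min_\theta\lambda_K(R(\theta))\ge v$, with no upper bound on the strength of the factors. Uniformly consistent estimation is possible if
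$$v>1+\sqrt{(s+1)\rho},$$
and impossible under the reverse strict inequality (Theorem 3).

Several tools are borrowed. The lower bound uses the truncated second moment method, as in Perry et al. (2018). Our weighted periodogram is in the spirit of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014). We bound its noise part by an inequality of Bandeira, Boedihardjo and van Handel (2023) and the easy half of the norm formula of Lehner (1999). We compute its resolvent by the leave-one-out method of Silverstein and Bai (1995).

Section 2 sets out the model. Section 3 defines the estimator and studies its spectral properties. Section 4 proves the three theorems, Section 5 gives examples, and Section 6 concludes. Two technical lemmas are proved in the appendix.

## 2 High Dimensional Dynamic Factor Model

Throughout, $\int$ is the average over $\theta\in[-\pi,\pi]$. A real process with spectral density $S$ has autocovariances $\Gamma_h=\int e^{ih\theta}S(\theta)$. Put

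$$B(\theta)=\sum_{k=0}^sB_ke^{-ik\theta},\qquad \mathbf B=(B_0,\dots,B_s),\qquad F_t=(f_t^T,\dots,f_{t-s}^T)^T,$$

and let $\Sigma=(\sigma_{ij})=\operatorname{Cov}(y_t)$. The loadings and error variances may depend on $n$.

- **Condition C1:** The $\epsilon_t$ are i.i.d. $N(0,\Psi)$ and independent of the factors, with $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)\succ0$.
- **Condition C2:** The process $f_t$ is centered, stationary and ergodic, and its law does not depend on $n$. Its spectral density $\Phi(\theta)$ is continuous and positive definite.
- **Condition C3:** $K$ and $s$ are fixed, and $B(\theta)$ has rank $K$ for some $\theta$. An integer $\bar r\ge\max\{1,K(s+1)\}$ is known.
- **Condition C4:** $p/n\to\rho\in(0,\infty)$.
- **Condition C5:** There are $c_0\in(0,1)$ and $\eta_n\to0$ such that, for all $j$,
$$\psi_j\ge c_0\sigma_{jj},\qquad b_j^T(I+\mathbf B^T\Psi^{-1}\mathbf B)^{-1}b_j\le\eta_n,$$
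where $b_j^T$ is row $j$ of $\Psi^{-1/2}\mathbf B$. We take $\eta_n\ge p^{-1/2}$.

Condition C5 prevents a factor from being carried by a single series. It is used only to estimate $\Psi$.

The standardized series has spectral density

$$R(\theta)=[\operatorname{diag}\Sigma]^{-1/2}\{B(\theta)\Phi(\theta)B(\theta)^*+\Psi\}[\operatorname{diag}\Sigma]^{-1/2}.$$

Since $\Psi\preceq\operatorname{diag}\Sigma$,

$$\lambda_j(R(\theta))\le1+\lambda_j\big(\Psi^{-1/2}B(\theta)\Phi(\theta)B(\theta)^*\Psi^{-1/2}\big).\tag{2}$$

In particular $\lambda_{K+1}(R(\theta))\le1$. So whenever $\lambda_K(R(\theta))>1$, the number $K$ equals the number of eigenvalues of $R(\theta)$ above one.

Theorems 1 and 2 concern weak factors in the following sense. Theorem 3 does not need this assumption.

**Assumption (W).** $\Psi^{-1/2}B_k=\Lambda C_k$, where $\Lambda$ is $p\times r$ with orthonormal columns and the $r\times K$ matrices $C_k$ are fixed. The matrix $(C_0,\dots,C_s)$ has rank $r$, and $C(\theta)=\sum_kC_ke^{-ik\theta}$ has rank $K$ for all $\theta$. We write $S=C\Phi C^*$.

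For any continuous $d\times d$ spectral density $S$, define

$$\kappa(S)=\max_{A\in\mathbb R^{d\times d},\ \|A\|_F=1}\int\operatorname{tr}(A^TSAS)=\Big\|\sum_{h\in\mathbb Z}\Gamma_h\otimes\Gamma_h\Big\|.\tag{3}$$

The two expressions agree because the map $A\mapsto\int SAS=\sum_h\Gamma_hA\Gamma_h^T$ is self-adjoint and positive semidefinite.

**Definition of Groups.** A subspace $N\subset\mathbb R^r$ is a *group* if $\Gamma_hN\subset N$ for all $h$. Equivalently, the components of the signal in $N$ and $N^\perp$ are uncorrelated at all lags. Let $S_N$ be the restriction of $S$ to $N$, and put

$$\kappa_*(S)=\min_{N\ne\{0\}}\kappa(S_N),\qquad K_S(u)=K-\max\{\operatorname{rank}S_N:\kappa(S_N)\le u\}.$$

Here $N$ ranges over groups, and the zero group has $\kappa=0$ and rank $0$.

Under (W), the rank of $S_N(\theta)$ does not depend on $\theta$, because the ranks of $S_N$ and $S_{N^\perp}$ are lower semicontinuous and sum to $K$. It is positive for $N\neq\{0\}$, because $\Gamma_0\succ0$.

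The next result links $\kappa$ to the lag order.

**Proposition 1.** *Let $C(\theta)=\sum_{k=0}^sC_ke^{-ik\theta}$ be nonzero, with real coefficients and of any rank. Suppose that for almost every $\theta$ all nonzero eigenvalues of $S=C\Phi C^*$ are at least $\mu(\theta)\ge0$. Then*

$$\kappa(S)\ge\frac1{s+1}\int\mu(\theta)^2.$$

*Equality holds for constant $\mu$ when $K=1$, $\Phi=1$ and*

$$C(\theta)=\sqrt{\mu/(s+1)}\,(1,e^{-i\theta},\dots,e^{-is\theta})^T.\tag{4}$$

**Proof.** Let $k$ be the rank of $C$ over the field of rational functions, and choose $k$ columns that form a basis of its column space. A real vector orthogonal to their $k(s+1)$ coefficient vectors annihilates all of $C$. So the orthogonal projection $A$ onto the range of $(C_0,\dots,C_s)$ has $\|A\|_F^2\le k(s+1)$. Also $\int\operatorname{tr}(ASAS)=\int\operatorname{tr}S^2\ge k\int\mu^2$. This proves the inequality.

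For (4), Parseval's identity and the Cauchy–Schwarz inequality give

$$\int\operatorname{tr}(A^TSAS)=\frac{\mu^2}{(s+1)^2}\sum_h\Big(\sum_{i-j=h}A_{ij}\Big)^2\le\frac{\mu^2}{s+1}\|A\|_F^2.\qquad\blacksquare$$

## 3 Properties of the weighted periodogram

### 3.1 The estimator

Fix $\delta\in(0,1)$ and put

$$\rho_\delta=\rho/(1-\delta),\qquad \ell=\lceil\log n\rceil,\qquad m=2\bar r+1.$$

Split the time axis into $\bar r+4$ short blocks of length $n_0=\lfloor\delta n/(\bar r+4)\rfloor$ and one long block of the remaining length $n_1$. Then $p/n_1\to\rho_\delta$.

The *dictionary* consists of all positive definite trigonometric polynomials $T(\theta)=\sum_hT_he^{-ih\theta}$ of size $d\le\bar r$ with rational coefficients and $T_{-h}=T_h^T$. Fix an enumeration of it. By Fejér's theorem, it is uniformly dense among the continuous spectral densities of each size $d\le\bar r$.

**Step 1 (scales).** On the first short block, let $\hat D$ be the diagonal of the sample second moment matrix. Let $E$ contain the $\bar r$ leading eigenvectors of the corresponding sample correlation matrix. Put $Q=\hat D^{-1/2}E$, and let $Q_j$ be $Q$ with row $j$ set to zero.

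On the second short block, regress $y_{jt}$ on $Q_j^Ty_t$ and let $\hat\psi_j$ be the mean squared residual. Put $z_t=\hat\Psi^{-1/2}y_t$. Let $U_0$ be the span of the $\bar r$ leading eigenvectors of $\sum z_tz_t^T$ on the first short block, and let $P_0$ be the projection onto $U_0$.

**Step 2 (screening).** On the long block, let $w_l=n_1^{-1/2}\sum_tz_te^{-it\theta_l}$, where $\theta_l=2\pi l/n_1$. For a dictionary element $T$ of size $d$, put $W=T\{I+(p/n_1)T\}^{-1}$. On real $p\times d$ matrices $X$ with columns in $U_0^\perp$, define a symmetric operator $M_T$ by

$$\langle X,M_TX\rangle=\frac1{n_1}\sum_{l=1}^{n_1}w_l^*XW(\theta_l)X^Tw_l-\operatorname{tr}\Big\{X\Big(I+\int T\Big)X^T\Big\}.\tag{5}$$

For each of the first $\ell$ dictionary elements, take the $\bar rd$ leading eigenvectors of $M_T$. Let $U_1$ be spanned by $U_0$ and all columns of these eigenvectors.

**Step 3 (propagation).** For $j=1,\dots,\bar r+1$, let $\hat\Sigma^{(j)}_h$ be the average of $z_tz_{t-h}^T$ on short block $j+2$, and put

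$$U_{j+1}=U_j+\sum_{|h|\le\ell}\hat\Sigma_h^{(j)}U_j.$$

Averages in Steps 3 and 4 omit the first and last $\ell$ times of the block.

**Step 4 (counting).** Let $x_t$ be the coordinates of the projection of $z_t$ on $U=U_{\bar r+2}$, in an orthonormal basis. On the last short block, form the sample second moment matrix of $(x_t^T,\dots,x_{t-m+1}^T)^T$. Let $\hat\nu$ be the number of its eigenvalues above $1+n^{-1/4}$. The estimator $\hat K$ is the integer nearest to $\hat\nu/m$.

The estimator is invariant under rescaling of each series. Its main cost is $\ell$ eigenproblems of order at most $\bar rp$.

For the constant scalar $T=(p/n_1)^{-1/2}$, the form (5) is positive exactly when the sample variance in the unit direction $X$ exceeds $(1+\sqrt{p/n_1})^2$. Thus (5) is a matrix valued, frequency dependent version of the static adjusted threshold.

### 3.2 Spectral properties

By invariance we take $\Psi=I$ in all proofs. Write

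$$z_t=\chi_t+e_t,\qquad\chi_t=\tilde{\mathbf B}F_t,\qquad\tilde{\mathbf B}=\hat\Psi^{-1/2}\mathbf B,\qquad V=\operatorname{range}\tilde{\mathbf B}.$$

Variances, covariances and spectral densities involving $\chi$ are computed from the law of $f$, with all coefficients held fixed. The symbol $O(1)$ denotes a quantity bounded by a deterministic constant with probability tending to one.

A *filter of order $H$* is a family $u=(u_h)_{|h|\le H}$ of real vectors. We set

$$u[\chi]_t=\sum_hu_h^T\chi_{t-h},\qquad\|u\|^2=\sum_h|u_h|^2,\qquad\sigma(u)^2=\|u\|^2+\operatorname{Var}u[\chi]_t.$$

**Lemma 1.** *Under C1–C5 the following hold.*

*(a) $\|\hat\Psi-I\|=o_p(1)$ and $\|(I-P_0)\tilde{\mathbf B}\|=O(1)$.*

*(b) Fix $H$ and $1\le j\le\bar r+1$. For a filter $u$ of order $H$ with coefficients in $U_j$ and $\sigma(u)\le1$, put $w=(I-P_0)\sum_h\hat\Sigma_h^{(j)}u_h$. Uniformly in such $u$ and in unit vectors $v\in V$, we have $|w|=O(1)$ and*

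$$v^Tw=\operatorname{Cov}\{v^T(I-P_0)\chi_t,\,u[\chi]_t\}+v^T(I-P_0)u_0+o_p(1).$$

*(c) $P\{\hat\nu\le K(m+s)\}\to1$. Uniformly in $u=(u_0,\dots,u_{m-1})\in U^m$, the quadratic form of the matrix in Step 4 equals $\{1+o_p(1)\}\sigma(u)^2$.*

The proof is in Appendix A. Since $Ks<m/2$, part (c) gives $P(\hat K\le K)\to1$ at any signal strength.

Choose a subspace $V'\subset U_0^\perp$ of dimension $\bar r$ that contains $(I-P_0)V$, using only Step 1. Let $S_n'$ be the spectral density of the coordinates of $\chi_t$ in an orthonormal basis of $V'$. The domain of $M_T$ splits into the *signal space*, of matrices with columns in $V'$, and its orthogonal complement, the *noise space*.

**Lemma 2.** *Assume C1–C5. Let $T$ be a dictionary element of size $d$ with $\rho_\delta\kappa(T)<1$, and let $\varepsilon\in(0,1)$. There is $\tau>0$ with the following properties.*

*(a) $\|M_T\|=O(1)$. With probability tending to one, $M_T-\tau I\preceq-(\tau/2)I$ as a form on the noise space.*

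*(b) Every subsequence has a further subsequence along which the Schur complement of $M_T-\tau I$ on the signal space is, up to $o_p(1)$ in norm, the form*

$$A\mapsto\int\operatorname{tr}(T_GA^TS_n'A)-\operatorname{tr}(AG^{-1}A^T),\qquad A\in\mathbb R^{\bar r\times d}.\tag{6}$$

*Here $G\succeq(1-\varepsilon)I$ is deterministic, and $T_G=\{T^{-1}+\rho_\delta(I-G)\}^{-1}$ is continuous and satisfies $T_G\succeq T-\rho_\delta\varepsilon T^2$.*

The proof is in Appendix B.

### 3.3 The directions that remain hidden

The next lemma is the central step. It shows that whatever the procedure misses is asymptotically a group with $\kappa\le\rho_\delta$.

Lemmas 1 and 2, with rational $\varepsilon$, make countably many assertions. By a diagonal argument, every subsequence has a further subsequence along which all of them hold almost surely for large $n$, with $o(1)$ in place of $o_p(1)$. Call a realization along such a subsequence *regular*. To prove that events have probability tending to one, it suffices to show that they cannot fail infinitely often on a regular realization.

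**Lemma 3.** *On a regular realization, every infinite set of indices contains a sequence along which there are orthogonal decompositions $V=N\oplus N^c$, of constant dimensions, with the following properties. Let $\mathsf N,\mathsf N_c$ be orthonormal bases of $N,N^c$, and put*

$$\chi_t^0=\mathsf N^T(I-P_0)\chi_t,\qquad\chi_t^1=\mathsf N_c^T\chi_t.$$

*Let $B^0(\theta),B^1(\theta)$ be their transfer functions from $f$.*

*(i) There is a linear map $x\mapsto u$ from $N^c$ to $U$, of bounded norm, with $P_Vu=x$.*

*(ii) $\|P_0\mathsf N\|\to0$, and the coefficients of $B^0$ converge to those of a polynomial $C^0$.*

*(iii) For each fixed $H$, $\operatorname{Cov}(\chi^0_t,x[\chi^1]_t)\to0$ uniformly over filters $x$ of order $H$ with $\|x\|^2+\operatorname{Var}x[\chi^1]_t\le1$.*

*(iv) The spectral density $S^0=C^0\Phi C^{0*}$ satisfies $\kappa(S^0)\le\rho_\delta$.*

**Proof.** Pass to a sequence along which $\dim V$ is constant and the singular values of $P_{U_j}|_V$ converge for every $j$. Let $d_j$ be the number that tend to zero. Since $\bar r\ge d_1\ge\cdots\ge d_{\bar r+2}\ge0$, there is a $j$ with $d_j=d_{j+1}=:d$.

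Let $N$ be spanned by the right singular vectors of $P_{U_j}|_V$ for the $d$ smallest singular values. The operator $P_VP_{U_j}$ maps $N^c$ onto itself with bounded inverse. This proves (i), with $u\in U_j$.

Some $d$-dimensional subspace of $V$ has vanishing projection on $U_{j+1}$, and hence on $U_j$. Its projection on $N^c$ must then vanish, so it approaches $N$. Therefore

$$\|P_{U_{j+1}}\mathsf N\|\to0.\tag{7}$$

As $U_0\subset U_{j+1}$, the first part of (ii) follows. The second holds along a further sequence, by Lemma 1(a).

For (iii), use (i) to lift $x$ to a filter $u$ with coefficients in $U_j$, with $u[\chi]=x[\chi^1]$ and bounded $\sigma(u)$. In Lemma 1(b), both $w$ and $(I-P_0)u_0$ are bounded vectors in $U_{j+1}$. By (7), their inner products with unit vectors $v\in N$ tend to zero. Hence so does the covariance.

For (iv), let $\mathsf N'$ be the polar factor of $(I-P_0)\mathsf N$. Then $\mathsf N'-\mathsf N\to0$ and $\mathsf N'^T\chi=(I+o(1))\chi^0$. Let $x'\in V'$ be a unit vector orthogonal to $\mathsf N'$. It lies in $U_0^\perp$, so it is orthogonal to $N$, and $P_Vx'\in N^c$. The series $x'^T\chi=(P_Vx')^T\chi$ has bounded variance by Lemma 1(a). By (iii), it is asymptotically uncorrelated with $\chi^0$ at each lag.

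Complete $\mathsf N'$ to an orthonormal basis of $V'$. Along a further sequence, $S_n'$ then converges uniformly to a block diagonal matrix whose first block is $S^0$.

Suppose that $\kappa=\kappa(S^0)>\rho_\delta$. Choose $b$ with $\sqrt{\rho_\delta\kappa}<b<\kappa$. A dictionary element $T$ close enough to $S^0/b$ satisfies

$$\rho_\delta\kappa(T)<1,\qquad\max_{\|A\|_F=1}\int\operatorname{tr}(TA^TS^0A)>1.$$

This $T$ is used in Step 2 for all large $n$. The limit of (6) is block diagonal. For small $\varepsilon$, its first block has an eigenvalue $\beta>0$, with a unit eigenvector $A$.

Put $X_0=\mathsf N'A$. Let $X$ maximize the form of $M_T-\tau I$ among matrices with signal part $X_0$. By Lemma 2, $\|X\|_F$ is bounded and

$$(M_T-\tau I)X=\beta X_0+o(1),\qquad\langle X,X_0\rangle=1.$$

Let $P_+$ be the spectral projection of $M_T$ on $(\tau,\infty)$. Then

$$\beta+o(1)=\langle X,(M_T-\tau I)X\rangle\le\langle P_+X,(M_T-\tau I)X\rangle\le\beta\|X\|_F\|P_+X_0\|_F+o(1).$$

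So $\|P_+X_0\|_F$ stays away from zero. By Lemma 2(a), $P_+$ has rank at most $\bar rd$, so every matrix in its range has columns in $U_1$. Hence $\|P_{U_1}X_0\|_F\ge\|P_+X_0\|_F$. This contradicts (7). $\blacksquare$

## 4 Minimum signals and optimality

### 4.1 Groups below the transition

**Theorem 1.** *Assume C1–C4 and (W), with Gaussian factors and $\Psi=I$. Let $N\neq\{0\}$ be a group with $\kappa(S_N)<\rho$, and put $K'=K-\operatorname{rank}S_N$. Let $\mathbb P_n$ be the law of the data when $\Lambda$ is uniformly distributed. Let $\mathbb Q_n$ be the law obtained by deleting the component of the signal in $N$.*

*Then $\mathbb Q_n$ is a mixture of models satisfying C1–C4 and (W) with $K'$ factors. Under both mixtures, C5 holds with probability tending to one. Moreover, $\mathbb P_n$ is contiguous to $\mathbb Q_n$. Hence every estimator $\tilde K$ with $\mathbb Q_n(\tilde K>K')\to0$ satisfies*

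$$\mathbb P_n(\tilde K\le K'<K)\to1.$$

**Proof.** The signal is $\Lambda_0\xi_t+\Lambda_1\xi_t^1$. Here $\xi$ and $\xi^1$ are independent Gaussian processes with spectral densities $S_N$ and $S_{N^\perp}$. Let $d=\dim N$.

The transfer function of $\xi^1$ is a polynomial matrix of rank $K'$ and degree at most $s$. Column reduction (Forney, 1975) writes it as a product $\tilde CE$ of polynomial matrices, where $\tilde C$ has $K'$ columns of degree at most $s$. Since $S_{N^\perp}$ has rank $K'$ everywhere, $E\Phi E^*$ is positive definite and $\tilde C$ has full column rank everywhere. So the reduced signal has the required form.

With probability tending to one, all rows of $\Lambda$ have squared norm of order at most $(\log p)/p$. This gives C5.

For contiguity we may reveal $\Lambda_1$ and $\xi^1$. What remains is to compare $\Lambda_0\Xi+Z$ with $Z$. Here $\Xi=(\xi_1,\dots,\xi_n)$, the matrix $Z$ is standard Gaussian with $p_0=p-r+d$ rows, and $\Lambda_0$ is uniform in dimension $p_0$. For a real $d\times d$ matrix $A$, put

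$$v_\Xi(A)=\sum_{t,u}\xi_t^TA\Gamma_{t-u}A^T\xi_u,$$

where $\Gamma_h$ now denotes the autocovariances of $\xi$.

The quantity $v_\Xi(A)/n$ is the integral of the periodogram of $\xi$ against $AS_NA^T$. Approximating $S_N$ uniformly by trigonometric polynomials shows that it converges in probability to $\int\operatorname{tr}(AS_NA^TS_N)$. The convergence is uniform on $\|A\|_F=1$. Fix $\kappa'\in(\kappa(S_N),\rho)$. The event

$$\mathcal E=\{v_\Xi(A)\le n\kappa'\|A\|_F^2\text{ for all }A\}$$

then has probability tending to one.

Let $L$ be the likelihood ratio with the prior integral restricted to $\mathcal E$. Take an independent copy $(\Lambda_0',\Xi')$ and put $A=\Lambda_0^T\Lambda_0'$. Dropping the restriction on $\Xi'$ and integrating it out gives

$$E_{\mathbb Q_n}L^2\le E\Big[1_{\mathcal E}\exp\Big(\sum_t\xi_t^TA\xi_t'\Big)\Big]=E\big[1_{\mathcal E}e^{v_\Xi(A)/2}\big]\le Ee^{n\kappa'\|A\|_F^2/2}.$$

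Realize $\Lambda_0'$ as the polar factor of a standard Gaussian $p_0\times d$ matrix $Y$. Then $E(Y\mid\Lambda_0')=\gamma_n\Lambda_0'$ with $\gamma_n^2/p\to1$. By Jensen's inequality, the last expectation is at most

$$E\exp\Big(\frac{n\kappa'\|\Lambda_0^TY\|_F^2}{2\gamma_n^2}\Big)=\Big(1-\frac{n\kappa'}{\gamma_n^2}\Big)^{-d^2/2}\longrightarrow\Big(1-\frac{\kappa'}\rho\Big)^{-d^2/2}<\infty.$$

For any event $\mathcal A$, we have $\mathbb P_n(\mathcal A)\le P(\mathcal E^c)+\{\mathbb Q_n(\mathcal A)E_{\mathbb Q_n}L^2\}^{1/2}$. Contiguity follows. $\blacksquare$

### 4.2 Optimality of the estimator

**Theorem 2.** *Under C1–C5 and (W),*

$$P\{K_S(\rho_\delta)\le\hat K\le K\}\to1.$$

*In particular, if $\kappa_*(S)>\rho$, then $P(\hat K=K)\to1$ for every $\delta<1-\rho/\kappa_*(S)$.*

**Proof.** The upper bound follows from Lemma 1(c). Suppose the lower bound fails infinitely often on a regular realization, and apply Lemma 3 to those indices.

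Identify $V$ with $\mathbb R^r$ through the polar factor of $\hat\Psi^{-1/2}\Lambda$. The transfer function of $\chi$ then converges to $C$. Along a further sequence the bases $\mathsf N,\mathsf N_c$ converge. Let $N_\infty$ be the limit of $N$.

By (ii), $S^0=S_{N_\infty}$. By (iii), $N_\infty$ is a group, and by (iv), $\kappa(S_{N_\infty})\le\rho_\delta$. So the limiting spectral density of $\chi^1$ has rank $K'\ge K_S(\rho_\delta)$.

Some $K'$ coordinates of this limit have a spectral density that is nonsingular almost everywhere. Their values at $m$ consecutive times have a positive definite covariance matrix. By (i), there is therefore a $K'm$-dimensional space of filters $u\in U^m$ on which $\operatorname{Var}u[\chi]_t\ge c\|u\|^2$, for a constant $c>0$. Lemma 1(c) and the min-max principle give $\hat\nu\ge K'm$ for large $n$. Thus $\hat K\ge K'$, a contradiction. $\blacksquare$

The function $K_S$ has at most $K$ jumps. If $\rho$ is not a jump, Theorems 1 and 2 identify $K_S(\rho)$ as the number of detectable factors in the Gaussian model. For small $\delta$, our estimator finds at least that many. Under uniformly distributed loadings, no estimator that avoids overestimation finds more.

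### 4.3 Minimal signal strength

We now drop Assumption (W), so that strong and weak factors may be present together. Fix $s$, $K_{\max}\ge1$, $c_0$ and $\eta_n$, and put $\bar r=K_{\max}(s+1)$. For $v>1$, let $\mathcal F_s(v)$ be the class of models satisfying C1–C5 with $0\le K\le K_{\max}$, with $f_t$ i.i.d. $N(0,I_K)$, and with

$$\min_\theta\lambda_K(R(\theta))\ge v\quad\text{if }K\ge1.\tag{8}$$

**Theorem 3 (Minimal signal strength).**

*(a) Assume C1–C5 and (8), with $v>1+\sqrt{(s+1)\rho_\delta}$. Then $P(\hat K=K)\to1$. Consequently, if $v>1+\sqrt{(s+1)\rho}$ and $\delta$ is small enough, then*

$$\sup_{\mathcal F_s(v)}P(\hat K\ne K)\to0.$$

*(b) If $v<1+\sqrt{(s+1)\rho}$, then, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\tilde K}\ \sup_{\mathcal F_s(v)}P(\tilde K\ne K)>0.$$

**Proof.** (a) Only underestimation has to be excluded, so let $K\ge1$. Suppose that $\hat K<K$ infinitely often on a regular realization, and apply Lemma 3 to those indices.

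Choose $\mu$ with $\sqrt{(s+1)\rho_\delta}<\mu<v-1$. By (ii), the map $x\mapsto(\mathsf N^T(I-P_0)x,\mathsf N_c^Tx)$ preserves norms on $V$ up to a factor $1+o(1)$. Together with (2), (8) and Lemma 1(a), this gives, for large $n$,

$$|B^0(\theta)a|^2+|B^1(\theta)a|^2\ge\mu\,a^*\Phi(\theta)^{-1}a\qquad\text{for all }\theta\text{ and }a\in\mathbb C^K.\tag{9}$$

We first show that $C^0=0$. Since $B^1$ may be unbounded, we normalize it. Put

$$J=B^{1*}B^1,\qquad\Pi=J(I+J)^{-1},\qquad q=\frac{\det(I+J)}{\max_\theta\det(I+J)}.$$

Both $q$ and $q\Pi$ are trigonometric polynomials of degree at most $Ks$, bounded by one. So they converge uniformly along a further sequence. The limit $q_\infty$ has maximum one, and hence finitely many zeros. Away from these zeros, $\Pi$ converges to a matrix $\Pi_\infty$.

Identify a filter $x$ with $x(\theta)=\sum_hx_he^{ih\theta}$. Then

$$\operatorname{Var}x[\chi^1]_t=\int x^*B^1\Phi B^{1*}x,\qquad\operatorname{Cov}(\chi_t^0,x[\chi^1]_t)=\int B^0\Phi B^{1*}x.$$

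Let $b(\theta)$ be a fixed vector trigonometric polynomial with real coefficients, and take $x=qB^1(I+J)^{-1}b$. This is a real filter of bounded order, with $|x(\theta)|\le|b(\theta)|$ and $B^{1*}x=q\Pi b$. Property (iii) gives $\int q_\infty C^0\Phi\Pi_\infty b=0$. Since $b$ is arbitrary,

$$\Pi_\infty\Phi C^{0*}=0\quad\text{wherever }q_\infty\ne0.$$

Fix such a $\theta$ and a vector $u$. Put $a=\Phi C^{0*}u$ and $a_n=(I+J)^{-1}a=a-\Pi a$. Then $a_n\to a$ and $|B^1a_n|^2\le a^*\Pi a\to0$. Applying (9) to $a_n$ and passing to the limit yields

$$u^*(S^0)^2u\ge\mu\,u^*S^0u.$$

So every nonzero eigenvalue of $S^0(\theta)$ is at least $\mu$. If $C^0\ne0$, Proposition 1 gives $\kappa(S^0)\ge\mu^2/(s+1)>\rho_\delta$, which contradicts (iv). Hence $C^0=0$.

Now (9) gives $J(\theta)\succeq cI$ for all $\theta$ and large $n$, with $c>0$. Consider the filters

$$x(\theta)=B^1(\theta)a(\theta),\qquad a(\theta)=\sum_{h=s}^{m-1}a_he^{ih\theta},\quad a_h\in\mathbb R^K.$$

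They are supported on the lags $0,\dots,m-1$ and form a space of dimension $K(m-s)$. On this space, for a constant $c'>0$,

$$\operatorname{Var}x[\chi^1]_t=\int a^*J\Phi Ja\ge c'\int a^*Ja=c'\|x\|^2.$$

Lift these filters by (i) and apply Lemma 1(c). We obtain $\hat\nu\ge K(m-s)>(K-\tfrac12)m$. So $\hat K\ge K$, a contradiction.

The conclusion holds for every sequence of models, and $K$ takes finitely many values. It is therefore uniform on $\mathcal F_s(v)$.

(b) Take model (4) with $v-1<\mu<\sqrt{(s+1)\rho}$, with $\Psi=I$ and uniformly distributed $\Lambda$. Then $\max_j\sigma_{jj}\to1$ in probability, and $\lambda_1(R(\theta))\ge(1+\mu)/\max_j\sigma_{jj}$. So the model lies in $\mathcal F_s(v)$ with probability tending to one.

By Proposition 1, $\kappa(S)=\mu^2/(s+1)<\rho$. By Theorem 1, this mixture is contiguous to pure noise, which lies in $\mathcal F_s(v)$ with $K=0$. Hence the maximal error probability cannot tend to zero along any subsequence. $\blacksquare$

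## 5 Examples

**Example 1 (static factors).** Let $s=0$ and let the factors be white noise. Then $S=\Gamma_0$ is constant, and each of its eigenvectors spans a group. So $\kappa_*(S)=\lambda_K(\Gamma_0)^2$, which recovers the static boundary $1+\sqrt\rho$.

**Example 2 (a persistent factor).** Take one AR(1) factor with coefficient $a$, no lagged loadings, and $\Gamma_0=\mu$. Then $\kappa(S)=\mu^2(1+a^2)/(1-a^2)$, so the transition is at

$$\mu=\sqrt{\rho\,\frac{1-a^2}{1+a^2}}.$$

For $a=0.9$, this is about one third of the static value $\sqrt\rho$.

**Example 3 (delayed responses).** In model (4), $\Gamma_0=\mu I/(s+1)$. The leading eigenvalue of the correlation matrix passes the static boundary only at $\mu=(s+1)\sqrt\rho$. The true transition is at $\mu=\sqrt{(s+1)\rho}$. For given $p$ and $\mu$, it is reached with a sample that is $s+1$ times shorter.

**Example 4 (a weak factor that follows a stronger one).** Let $s=0$ and $f_{2t}=af_{1,t-1}+\sqrt{1-a^2}\,g_t$. Here $f_1$ and $g$ are independent standard white noises, and $0<|a|<1$. Take $C_0=\operatorname{diag}(\sqrt{\mu_1},\sqrt{\mu_2})$.

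No line is invariant under both $\Gamma_1$ and $\Gamma_1^T$, so $\kappa_*(S)=\kappa(S)\ge\mu_1^2$. If $\mu_1>\sqrt\rho$, both factors can be counted, however small the fixed value $\mu_2>0$ is.

## 6 Conclusions

Under C1–C5, the possibility of counting weak dynamic factors is governed by $\|\sum_h\Gamma_h\otimes\Gamma_h\|$, evaluated on each group that is uncorrelated with the rest at all lags. One adaptive estimator comes arbitrarily close to this boundary. In the worst case over loadings with $s$ lags, the minimal signal strength is $1+\sqrt{(s+1)\rho}$.

The results are asymptotic, and we have not studied the estimator in finite samples. They do not cover the critical case, a growing number of factors, or errors that are non-Gaussian or correlated over series or time. The natural next question is the transition when each error series has its own spectrum.

## Appendix A: Proof of Lemma 1

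On each block, the $p$-row error matrix has norm $\sqrt n\,O(1)$. By ergodicity, the sample second moments of finitely many lags of $f$ converge in probability. Their limit is positive definite, by C2.

**Part (a).** We begin with a deterministic fact. Suppose $Y=AF+Z$ with $\operatorname{rank}(AF)\le\bar r$, and let $P$ project onto the $\bar r$ leading left singular vectors of $Y$. Then $\|(I-P)Y\|\le\|Z\|$, so

$$\|(I-P)AF\|\le2\|Z\|.\tag{10}$$

The entries of $\hat D$ are bounded above by C5 and chi-square tail bounds. They are bounded away from zero, as one sees by projecting each row of the data off the row space of the $F_t$. Apply (10) to the standardized first block. With probability tending to one, $\|Q\|$ is bounded and there are constants $c_1,c_2>0$ with

$$|Q^T\mathbf Ba|\ge c_1|\mathbf Ba|-c_2|a|\qquad\text{for all }a.$$

By C5, $|b_j^Ta|^2\le\eta_n(|a|^2+|\mathbf Ba|^2)$. Hence $L_j=Q_j^T\mathbf B$ satisfies

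$$I+L_j^TL_j\succeq c_3(I+\mathbf B^T\mathbf B)$$

for all $j$ and a constant $c_3>0$. With $\beta_j=L_j(I+L_j^TL_j)^{-1}b_j$, we get

$$|\beta_j|^2+|b_j-L_j^T\beta_j|^2=b_j^T(I+L_j^TL_j)^{-1}b_j\le\eta_n/c_3.$$

The residual for the coefficient $\beta_j$ is

$$\epsilon_{jt}+(b_j-L_j^T\beta_j)^TF_t-\beta_j^TQ_j^T\epsilon_t.$$

The last two terms have root mean square $\sqrt{\eta_n}\,O(1)$, uniformly in $j$. Thus $\max_j\hat\psi_j\le1+o_p(1)$.

On the second block, the regressors and the signal of series $j$ are independent of its errors. So $n_0\hat\psi_j$ dominates a chi-square variable with $n_0-\bar r-1$ degrees of freedom. A union bound gives

$$P\big(\min_j\hat\psi_j\ge1-n^{-1/3}\big)\to1.\tag{11}$$

Finally, (10) applied to $z_t$ on the first block gives $\|(I-P_0)\tilde{\mathbf B}\|=O(1)$.

**Part (b).** Condition on $f$ and on the errors in the blocks already used. Let $L$ be an orthonormal basis of $U_j+V$. Its number of columns is bounded by a fixed power of $\log n$. For fixed $h,k$, Chebyshev's inequality for the Frobenius norm gives, on the new block,

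$$\operatorname{avg}L^Te_{t-h}e_{t-k}^TL=1_{\{h=k\}}L^T\hat\Psi^{-1}L+o_p(n^{-1/3}),\qquad\operatorname{avg}L^Te_{t-h}f_{t-k}^T=o_p(1).\tag{12}$$

If $\sigma(u)\le1$, then C2 shows that $u[\chi]_t$ is a combination of finitely many leads and lags of $f$ with bounded coefficients. So $u[z]$ has root mean square $O(1)$. By (a), the matrix with columns $(I-P_0)z_t$ has norm $\sqrt n\,O(1)$. Since

$$w=\operatorname{avg}\,(I-P_0)z_t\,u[z]_t,$$

it follows that $|w|=O(1)$.

The series $v^T(I-P_0)\chi_t$ also has bounded coefficients, and $(I-P_0)v\in U_j+V$. Expand $v^Tw$ into signal and error products. Ergodicity, (12) and part (a) give the stated formula.

**Part (c).** The same expansion on the last block, with $U$ in place of $U_j$, gives the quadratic form.

The stacked signal in Step 4 is a linear function of $f_t,\dots,f_{t-m-s+1}$. So its data matrix has rank at most $K(m+s)$. By (11) and (12), the second moment matrix of the stacked errors has norm below $1+n^{-1/4}$ with probability tending to one. Weyl's inequality for singular values gives $\hat\nu\le K(m+s)$. $\blacksquare$

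## Appendix B: Proof of Lemma 2

In this appendix we write $n$ for $n_1$ and $\rho$ for $\rho_\delta$. Lemma 1(a) gives $\|M_T\|=O(1)$. Replacing $e_t$ by $\epsilon_t$, and $p/n$ by $\rho$ in $W$, changes $M_T$ by $o_p(1)$ in norm. We make both replacements, so that $W^{-1}=T^{-1}+\rho I$.

For a matrix function $\Theta(\theta)$, let $[\Theta]$ be the circulant operator on $\mathbb R^n\otimes\mathbb R^d$ that multiplies the Fourier coefficient at $\theta_l$ by $\Theta(\theta_l)$. For $g\in\mathbb R^n$, define the $nd\times d$ matrix $H(g)$ by

$$H(g)x=n^{-1/2}[W^{1/2}](g\otimes x).$$

If $g$ is standard Gaussian, then

$$E\,HGH^T=n^{-1}[W^{1/2}GW^{1/2}],\qquad E\,H^T[\Theta]H=n^{-1}\sum_l(W^{1/2}\Theta W^{1/2})(\theta_l).\tag{13}$$

Use an orthonormal basis of $U_0^\perp$ adapted to $V'$. The $p'=p-2\bar r$ data rows outside $V'$ are independent standard Gaussian vectors $g_i$. They are independent of the rows in $V'$. Put $H_i=H(g_i)$, $\mathcal Z=(H_1,\dots,H_{p'})$ and $D_0=I+\int T$. On the noise space, the form of $M_T$ is that of $\mathcal Z^T\mathcal Z-I\otimes D_0$.

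**The edge.** We use the following inequality (Bandeira, Boedihardjo and van Handel, 2023, Corollary 2.2). Let $Y=\sum_a\gamma_aA_a$ have dimensions at most $k$, with $\gamma_a$ i.i.d. $N(0,1)$. Let $\sigma^2=\max(\|EYY^T\|,\|EY^TY\|)$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Then, for a universal constant $c_*$,

$$E\|Y\|\le\Big\|\sum_aA_a\otimes(l_a+l_a^*)\Big\|+c_*(v\sigma)^{1/2}(\log k)^{3/4}.$$

Here the $l_a$ are the creation operators on the full Fock space, which satisfy $l_a^*l_b=1_{\{a=b\}}I$.

Write $\mathcal Z=\sum_a\gamma_aA_a$ and put $\Theta=(I-\rho W)^{-1}=I+\rho T$. By (13), for large $n$,

$$\sum_aA_a^T[\Theta]A_a=I\otimes\int T,\qquad\sum_aA_aA_a^T=\frac{p'}n[W].$$

We bound the creation and annihilation parts separately and then use the Cauchy–Schwarz inequality. For all vectors $\xi,\zeta$,

$$\begin{aligned}\Big|\Big\langle\zeta,\sum_aA_a\otimes(l_a+l_a^*)\xi\Big\rangle\Big|&\le\langle\zeta,[I-\rho W]\zeta\rangle^{1/2}\Big\langle\xi,\Big(\int T\Big)\xi\Big\rangle^{1/2}+\Big\langle\zeta,\frac{p'}n[W]\zeta\Big\rangle^{1/2}\|\xi\|\\&\le(1+o(1))\,\|\zeta\|\,\langle\xi,D_0\xi\rangle^{1/2}.\end{aligned}$$

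For $Y=\mathcal Z(I\otimes D_0^{-1/2})$, the parameter $\sigma$ is bounded and $v$ is of order $n^{-1/2}$. So $E\|Y\|\le1+o(1)$. By Gaussian concentration, $\|Y\|$ exceeds any fixed number above one with exponentially small probability. This proves (a) for every $\tau>0$.

**The resolvent.** Put $D=D_0+\tau I$ and $\mathcal N=\sum_iH_iD^{-1}H_i^T$. For some $c>0$, the event $\mathcal E=\{\|\mathcal N\|\le1-c\}$ fails with exponentially small probability.

Let $\varphi(x)=1/\max(1-x,c)$ and $\Omega=\varphi(\mathcal N)$. Define $\Omega_i$ in the same way with term $i$ omitted. The function $\varphi(x^2)$ is Lipschitz. Applying it to the symmetric dilation of $\mathcal Z(I\otimes D^{-1/2})$ shows that $\Omega$ and $\Omega_i$ are Lipschitz functions of the Gaussian entries, in Frobenius norm, with constant of order $n^{-1/2}$.

On $\mathcal E$, put $G_i=(D-H_i^T\Omega_iH_i)^{-1}$. This is a diagonal block of $(I\otimes D-\mathcal Z^T\mathcal Z)^{-1}$, so it is positive definite and bounded. The Woodbury identity gives

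$$\Omega-\Omega_i=\Omega_iH_iG_iH_i^T\Omega_i,\qquad\Omega-I=\sum_i\Omega_iH_iG_iH_i^T.\tag{14}$$

Each entry of $H_i^T\Omega_iH_i$ has variance of order at most $1/n$. Indeed, given $\Omega_i$, it is a Gaussian quadratic form whose matrix has norm of order $1/n$. Its conditional mean is controlled by the Gaussian Poincaré inequality. So on $\mathcal E$, the matrix $G_i$ is within order $n^{-1/2}$, in $L^2$, of the deterministic matrix

$$G_n=(D-EH_1^T\Omega_1H_1)^{-1}.$$

For deterministic unit vectors $a,b$, both $H_i^T\Omega_ia$ and $H_i^Tb$ have $L^4$ norm of order at most $n^{-1/2}$. Take expectations in (14), and use Hölder's inequality and (13). The complement of $\mathcal E$ contributes an exponentially small amount. In operator norm, we obtain

$$E\Omega-E\Omega_1\to0,\qquad(E\Omega)\,[I-\rho W^{1/2}G_nW^{1/2}]-I\to0.$$

Pass to a subsequence with $G_n\to G\succ0$. Since $I\preceq E\Omega\preceq c^{-1}I$, the matrix $I-\rho W^{1/2}GW^{1/2}$ is positive definite at every $\theta$, and

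$$E\Omega=[(I-\rho W^{1/2}GW^{1/2})^{-1}]+o(1).\tag{15}$$

Note that $W^{1/2}(I-\rho W^{1/2}GW^{1/2})^{-1}W^{1/2}=T_G$. By (13) and the definition of $G_n$,

$$G=\Big(D-\int T_G\Big)^{-1}=:\mathcal H_\tau(G).\tag{16}$$

**The lower bound on $G$.** Consider the matrices $G\succeq0$ for which $W^{-1}-\rho G$ and $D-\int T_G$ are positive definite. This set is closed under decreasing $G$ within the positive semidefinite cone, and $\mathcal H_\tau$ is order preserving on it. So the solution in (16) dominates every iterate $\mathcal H_\tau^k(0)$.

For $\tau=0$, the identity is a fixed point. Hence $\mathcal H_0^k(0)$ increases to a fixed point $G_0\preceq I$. With $\Delta=I-G_0\succeq0$,

$$\Delta\preceq G_0^{-1}-I=\int\{T-(T^{-1}+\rho\Delta)^{-1}\}\preceq\rho\int T\Delta T.$$

Taking the trace against $\Delta$ gives $\|\Delta\|_F^2\le\rho\kappa(T)\|\Delta\|_F^2$. Thus $\Delta=0$.

Choose $k$ large, and then $\tau$ small, so that $\mathcal H_\tau^k(0)\succeq(1-\varepsilon)I$. Then $G\succeq(1-\varepsilon)I$, and

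$$T_G\succeq(T^{-1}+\rho\varepsilon I)^{-1}\succeq T-\rho\varepsilon T^2.$$

**The Schur complement.** Let $z^{(1)},\dots,z^{(\bar r)}$ be the data rows in $V'$. For a matrix $A$ with rows $a_i^T$, put $g_A=\sum_iH(z^{(i)})a_i$. On $\mathcal E$, the Schur complement at $A$ is

$$\max_X\{\|g_A+\mathcal ZX\|^2-\langle X,(I\otimes D)X\rangle\}-\operatorname{tr}(ADA^T)=g_A^T\Omega g_A-\operatorname{tr}(ADA^T).$$

For $\|A\|_F=1$, the vector $g_A$ has norm $O(1)$ and is independent of $\Omega$. By Gaussian concentration, we may replace $\Omega$ by (15), with error $o_p(1)$.

At each fixed lag, the circular sample autocovariances of the rows $z^{(i)}$ differ by $o_p(1)$ from the autocovariances of $S_n'+I$. Approximating $T_G$ uniformly by trigonometric polynomials therefore gives

$$g_A^T\Omega g_A=\int\operatorname{tr}\{T_GA^T(S_n'+I)A\}+o_p(1).$$

The error is uniform in $A$, since $A$ has fixed dimension. By (16), $D-\int T_G=G^{-1}$, which gives (6). $\blacksquare$

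## References

Amengual, D. and Watson, M. W. (2007). Consistent estimation of the number of dynamic factors in a large N and T panel. *J. Bus. Econom. Statist.* 25, 91–96.

Aubin, B., Loureiro, B., Maillard, A., Krzakala, F. and Zdeborová, L. (2019). The spiked matrix model with generative priors. *Adv. Neural Inf. Process. Syst.* 32.

Bai, J. and Ng, S. (2007). Determining the number of primitive shocks in factor models. *J. Bus. Econom. Statist.* 25, 52–60.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234, 419–487.

Fan, J., Guo, J. and Zheng, S. (2022). Estimating number of factors by adjusted eigenvalues thresholding. *J. Amer. Statist. Assoc.* 117, 852–861. arXiv:1909.10710.

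Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13, 493–520.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Rev. Econ. Stat.* 82, 540–554.

Hallin, M. and Liška, R. (2007). Determining the number of factors in the general dynamic factor model. *J. Amer. Statist. Assoc.* 102, 603–617.

Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5, 222–250.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 453–486.

Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.* 45, 257–288.

Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. *Econometrica* 77, 1447–1479.

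Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

Rosuel, A., Vallet, P., Loubaton, P. and Mestre, X. (2021). On the detection of low-rank signal in the presence of spatially uncorrelated noise: a frequency domain approach. *IEEE Trans. Signal Process.* 69.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.* 27.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 175–192.

Zeng, P., Zeng, Y. and Zhu, L. (2026). Missingness-adaptive factor identification in high-dimensional data. arXiv:2604.18497.
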